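# A SHORT CONVERGENCE PROOF FOR MULTI-DIMENSIONAL SUM-UP ROUNDING ON ORDER CONSERVING GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manns and Kirches proved that Sum-Up Rounding (SUR), run on suitably refined grids, turns weakly-\* convergent relaxed controls of a linear elliptic system into binary controls whose states converge in norm. We give a short, self-contained proof. It uses a brief induction for the rounding error, the density of continuous functions in $L^1$, and the compactness of the solution operator. It needs neither Lebesgue's differentiation theorem nor the one-dimensional theory of SUR. We assume that the cell diameters tend to zero and that each cell is a union of consecutive cells in every later grid. No bound on the eccentricity of the cells is required.

**Key words.** Mixed-Integer Optimal Control, Sum-Up Rounding, Weak Convergence

**AMS subject classifications.** 49M20, 49J20, 90C11, 90C59

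## 1. Introduction

Fix a bounded domain $\Omega\subset\mathbb R^d$ and functions $f_1,\dots,f_M\in L^2(\Omega)$. We study the problem of selecting one of these right-hand sides at each point of $\Omega$,

$$
\text{(BC)}\qquad \inf_{y,\omega}\ J(y)\quad\text{s.t.}\quad Ay=\sum_{k=1}^M\omega_kf_k,\quad \omega\in\{e_1,\dots,e_M\}\ \text{a.e.},
$$

together with its relaxation

$$
\text{(RC)}\qquad \min_{x,\alpha}\ J(x)\quad\text{s.t.}\quad Ax=\sum_{k=1}^M\alpha_kf_k,\quad \alpha\in\operatorname{conv}\{e_1,\dots,e_M\}\ \text{a.e.}
$$

Here $e_1,\dots,e_M$ are the unit vectors of $\mathbb R^M$, the objective $J$ is continuous, and $A$ is a linear elliptic operator as specified in Assumption 3.1. Manns and Kirches [8] approximate (BC) by the following scheme.

> **Algorithm 1.1** (Relax and round). Given a grid $S^{(0)}$, repeat for $n=1,2,\dots$:
> 1. Refine $S^{(n-1)}$ to obtain $S^{(n)}$.
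> 2. Compute a relaxed control $\alpha^{(n)}$ and a state $x^{(n)}$ from a discretization of (RC).
> 3. Set $\omega^{(n)}:=\operatorname{SUR}(\alpha^{(n)},S^{(n)})$.
> 4. Set $y^{(n)}:=A^{-1}\sum_k\omega^{(n)}_kf_k$.

Their main result [8, Theorem 4.7] concerns grids that conserve the order of their cells and whose cells shrink with bounded eccentricity. It states that $J(y^{(n)})\to J(x^*)$ along every subsequence on which $x^{(n)}\to x^*$ and $\alpha^{(n)}\rightharpoonup^*\alpha^*$, with $(x^*,\alpha^*)$ feasible for (RC).

SUR is due to Sager [9]. Its error bound on an interval was proved by Sager, Bock and Diehl [10] and sharpened in [5]. Weak convergence on an interval is treated in [7], and Yu and Anitescu [11] analyze a multi-dimensional variant for Lipschitz kernels on rectangular grids. The proof in [8] builds an auxiliary one-dimensional rounding problem in order to import the bound of [10]. It then splits an $L^1$ test function by sign, approximates the parts by simple functions, and averages these over cells. The averages converge by Lebesgue's differentiation theorem and dominated convergence. Kirches, Manns and Ulbrich [6] extend the theory to general compact solution operators and derive rates. The most recent proof of the weak-\* convergence that we know, [2, Lemma 7], allows adaptive grids and keeps the approximation argument of [8].

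**Contribution.** We prove [8, Theorem 4.7] from the definition of SUR. We use only two external facts, both found in [3]: $C_c(\Omega)$ is dense in $L^1(\Omega)$, and compact linear operators map weakly convergent sequences to norm convergent ones. The argument is shorter than those of [2, 8] in two places. (We have not compared it with the details of the proof in [6].)

- The rounding error is bounded directly on the given grid. This replaces both the reduction to one dimension and the theorem of [10].
- The test function is approximated by sampling a continuous function. This replaces the sign splitting, the cell averages, the differentiation theorem and dominated convergence. It also removes the eccentricity hypothesis, since vanishing diameters now suffice.

The simplification lies in the choice and combination of the ingredients, each of which has precedents. Bounding the error from below and then using that its entries sum to zero is a familiar device for the greedy rule in the chairman assignment and carpool problems; see [1, 4] for these problems and their history. The density argument is the textbook test for weak-\* convergence, and grouping consecutive cells into blocks on which a Lipschitz function is nearly constant is the idea of [11]. From [8] we keep the compactness step and the representation of the error on a coarse cell as a difference of two accumulated errors.

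We understand order conservation recursively, across all refinement levels, as it is explained and used in [8]. Example 4.2 shows that the theorem would be false if the condition were imposed only between successive levels.

**Structure of the remainder.** Section 2 bounds the rounding error, Section 3 treats the state equation, and Section 4 proves the theorem. The complete argument consists of the proofs of Lemma 2.3, Lemma 3.2 and Theorem 4.3. Section 5 compares the optimal values of (BC) and (RC), and Section 6 concludes.

**Notation.** We write $\lambda$ for the Lebesgue measure, $\chi_S$ for the characteristic function of $S$, and $C_c(\Omega)$ for the continuous functions with compact support in $\Omega$. The arrows $\to$, $\rightharpoonup$ and $\rightharpoonup^*$ stand for norm, weak and weak-\* convergence, and $\hookrightarrow^c$ for a compact embedding.

## 2. What does SUR achieve on a single grid?

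**Definition 2.1** (Controls, grids and runs). A *relaxed control* is a measurable function $\alpha:\Omega\to[0,1]^M$ whose entries sum to one a.e. It is a *binary control* if it takes values in $\{0,1\}^M$. A *grid* is an ordered partition $S=(S_1,\dots,S_N)$ of $\Omega$ into nonempty Borel sets, called *cells*. A *run* of $S$ is a union $S_a\cup S_{a+1}\cup\dots\cup S_b$ of consecutive cells.

**Definition 2.2** (SUR, [8, Definition 4.1]). Let $\alpha$ be a relaxed control and $S$ a grid. Put $\Phi_0:=0\in\mathbb R^M$. For $i=1,\dots,N$, let $j$ be the index of any largest entry of

$$
\gamma_i:=\Phi_{i-1}+\int_{S_i}\alpha\,\mathrm d\lambda ,
$$

and set $\omega:=e_j$ on $S_i$ and $\Phi_i:=\gamma_i-\lambda(S_i)e_j$. The resulting binary control $\omega$ is denoted by $\operatorname{SUR}(\alpha,S)$.

Thus $\Phi_i=\int_{S_1\cup\dots\cup S_i}(\alpha-\omega)\,\mathrm d\lambda$ is the error accumulated on the first $i$ cells.

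**Lemma 2.3** (Error on a run). *Let $\omega=\operatorname{SUR}(\alpha,S)$ and $\Delta:=\max_i\lambda(S_i)$. For every run $R$ of $S$ and every $k\in\{1,\dots,M\}$,*

$$
\left|\int_R(\alpha_k-\omega_k)\,\mathrm d\lambda\right|\le M\Delta .
$$

*Proof.* The entries of each $\Phi_i$ sum to zero, because those of $\alpha-\omega$ do. Hence the entries of $\gamma_i$ sum to $\lambda(S_i)$, and the largest one is nonnegative. The entry of $\Phi_i$ selected in step $i$ is therefore at least $-\Delta$. The other entries do not decrease in this step, since $\alpha\ge0$. By induction, all entries of all $\Phi_i$ are at least $-\Delta$.

As the entries sum to zero, they lie in $[-\Delta,(M-1)\Delta]$, an interval of length $M\Delta$. The integral over $R=S_a\cup\dots\cup S_b$ equals $\Phi_{b,k}-\Phi_{a-1,k}$, a difference of two numbers in this interval. ∎

## 3. Convergence of the states

We work in the setting of [8].

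**Assumption 3.1.** *$V$ is a Hilbert space with dense, compact embeddings $V\hookrightarrow^cL^2(\Omega)\hookrightarrow^cV^*$. The operator $A:V\to V^*$ is a linear isomorphism with bounded inverse, $J:V\to\mathbb R$ is continuous, and $f_1,\dots,f_M\in L^2(\Omega)$.*

We write $x(\beta):=A^{-1}\sum_k\beta_kf_k$ for the state of a control $\beta$. The next lemma is essentially [8, Theorem 3.2].

**Lemma 3.2.** *Under Assumption 3.1, $\beta^{(n)}\rightharpoonup^*\beta$ in $L^\infty(\Omega,\mathbb R^M)$ implies $x(\beta^{(n)})\to x(\beta)$ in $V$.*

*Proof.* For every $w\in L^2(\Omega)$ we have $f_kw\in L^1(\Omega)$. Hence $\sum_k\beta^{(n)}_kf_k\rightharpoonup\sum_k\beta_kf_k$ in $L^2(\Omega)$. The compact embedding turns this into norm convergence in $V^*$, and $A^{-1}$ is bounded. ∎

## 4. SUR on refined grids

### 4.1. Order conserving grids

For grids $S^{(n)}=(S^{(n)}_1,\dots,S^{(n)}_{N^{(n)}})$, let

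$$
\Delta^{(n)}:=\max_i\lambda\big(S^{(n)}_i\big),\qquad \delta^{(n)}:=\max_i\operatorname{diam}S^{(n)}_i .
$$

Each cell fits in a cube of side $\delta^{(n)}$, so $\Delta^{(n)}\le(\delta^{(n)})^d$.

**Definition 4.1.** A sequence of grids is *order conserving* if every cell of $S^{(m)}$ is a run of $S^{(n)}$ whenever $n\ge m$.

The order conserving domain dissections of [8, Definition 4.3] satisfy $\delta^{(n)}\to0$. Indeed, that definition requires that $\Delta^{(n)}\to0$ and that each cell of $S^{(n)}$ fill at least a fixed fraction $C>0$ of a ball containing it. These balls have volume at most $\Delta^{(n)}/C$, so their radii tend to zero uniformly.

The ordering condition in [8, Definition 4.3] is displayed only for $n=m+1$. The text after that definition explains it as a recursive preservation of the order, and the proof of [8, Lemma 4.4] uses it exactly in the form of Definition 4.1. The following example shows that it has to be read this way. The example plays no role in our proof.

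**Example 4.2.** Let $\Omega=(0,1)$, let $A$ be the Dirichlet Laplacian on $V=H^1_0(\Omega)$, and let $J=\|\cdot\|_V$. Take $M=4$ and $(f_1,\dots,f_4)=(1,1,-1,-1)$. The control $\alpha^{(n)}\equiv(\frac14,\frac14,\frac14,\frac14)$ has the state $x^*=0$ and solves (RC).

Let $S^{(n)}$ consist of the dyadic intervals of length $2^{-n-2}$. Pair the two halves of each dyadic interval of length $2^{-n-1}$. List these pairs alternately from the left and the right half of $\Omega$, starting on the left. Then every cell of $S^{(n)}$ is a run of $S^{(n+1)}$, and the other conditions of [8, Definition 4.3] hold too.

If ties are broken by the smallest index, SUR selects $1,2,3,4$ periodically. For every $n$, the function $\sum_k\omega_k^{(n)}f_k$ thus equals $1$ on the left half of $\Omega$ and $-1$ on the right half. So $J(y^{(n)})$ is a positive constant, whereas $J(x^*)=0$.

### 4.2. Convergence of the algorithm

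**Theorem 4.3** (Convergence of Algorithm 1.1). *Let Assumption 3.1 hold, and let $(S^{(n)})_n$ be order conserving with $\delta^{(n)}\to0$. Let $\alpha^{(n)}$ be any relaxed controls, $\omega^{(n)}=\operatorname{SUR}(\alpha^{(n)},S^{(n)})$ and $y^{(n)}=x(\omega^{(n)})$. Then*

$$
\alpha^{(n)}-\omega^{(n)}\rightharpoonup^*0\quad\text{in }L^\infty(\Omega,\mathbb R^M). \tag{4.1}
$$

*If $(x^*,\alpha^*)$ is feasible for* (RC) *and $\alpha^{(n_\ell)}\rightharpoonup^*\alpha^*$ along a subsequence, then*

$$
y^{(n_\ell)}\to x^*\ \text{in }V\qquad\text{and}\qquad J(y^{(n_\ell)})\to J(x^*).
$$

*Proof.* Let $g\in L^1(\Omega)$ and $\varepsilon>0$. Choose $v\in C_c(\Omega)$ with $\|g-v\|_{L^1}<\varepsilon$. On each cell of $S^{(m)}$, replace $v$ by its value at one point of that cell. Since $v$ is uniformly continuous and $\delta^{(m)}\to0$, the resulting step functions tend to $v$ uniformly, and hence in $L^1(\Omega)$. We can therefore fix $m$ and $u=\sum_ic_i\chi_{S_i^{(m)}}$ with $\|g-u\|_{L^1}<\varepsilon$.

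For $n\ge m$, each $S_i^{(m)}$ is a run of $S^{(n)}$. Write $g=(g-u)+u$. Using $|\alpha_k^{(n)}-\omega_k^{(n)}|\le1$ for the first part and Lemma 2.3 for the second, we get for every $k$

$$
\left|\int_\Omega g\,\big(\alpha^{(n)}_k-\omega^{(n)}_k\big)\,\mathrm d\lambda\right|\ \le\ \|g-u\|_{L^1}+M\Delta^{(n)}\sum_i|c_i| . \tag{4.2}
$$

Since $\Delta^{(n)}\to0$, the right-hand side is below $\varepsilon$ for all large $n$. This proves (4.1).

Consequently $\omega^{(n_\ell)}\rightharpoonup^*\alpha^*$. Lemma 3.2 gives $y^{(n_\ell)}\to x(\alpha^*)=x^*$, and the continuity of $J$ gives the last claim. ∎

By Subsection 4.1, this contains [8, Theorem 4.7]. The hypothesis $x^{(n_\ell)}\to x^*$ made there is not needed. Taking $\alpha^{(n)}=\alpha$ in (4.1) also gives the $L^p$ statements of [8, Theorem 4.5], because $L^q(\Omega)\subset L^1(\Omega)$ for $1\le q\le\infty$.

**Remark 4.4.** Estimate (4.2) only requires $u$ to be a linear combination of characteristic functions of runs of $S^{(n)}$. It therefore also covers some grids that are not order conserving. For instance, divide $(0,1)^2$ into $4^n\times4^n$ squares, listed row by row, and cut each row into $2^n$ runs of equal length. Let $u$ sample $v$ on these $8^n$ runs. Their diameters are at most $2^{1-n}$, so $\|g-u\|_{L^1}<\varepsilon$ for large $n$. The last term of (4.2) is at most $M\,16^{-n}8^n\|v\|_{L^\infty}$, which tends to zero. The conclusions of Theorem 4.3 thus hold for these grids as well.

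## 5. Optimal values of (BC) and (RC)

Since Theorem 4.3 does not restrict the shape of the cells, suitable grids are easy to construct on every bounded domain. This yields [8, Theorem 5.1].

**Corollary 5.1.** *Under Assumption 3.1,* (RC) *has a minimizer, and its value equals the infimum of* (BC).

*Proof.* The relaxed controls form a bounded, weakly-\* closed subset of the dual of the separable space $L^1(\Omega,\mathbb R^M)$. This set is weakly-\* sequentially compact by the Banach–Alaoglu theorem. By Lemma 3.2, the map $\alpha\mapsto J(x(\alpha))$ attains its minimum on it at some $\alpha^*$.

Start with a list containing one half-open cube that covers $\Omega$. At each level, replace every cube in the list, in place, by its $2^d$ dyadic subcubes. Intersecting with $\Omega$ and discarding empty sets gives order conserving grids with $\delta^{(n)}\to0$. Theorem 4.3 with $\alpha^{(n)}=\alpha^*$ provides binary controls whose objective values tend to $J(x(\alpha^*))$. No binary control has a smaller value, because binary controls are relaxed controls. ∎

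## 6. Conclusion

On any run of cells, the error of SUR is at most $M$ times the largest cell volume. For order conserving grids with vanishing diameters, every integrable function is close in $L^1$ to a step function whose finitely many pieces are runs of all sufficiently fine grids. Estimate (4.2) combines these two facts into weak-\* convergence of the rounding error. Under Assumption 3.1, compactness then gives convergence of the states and objective values along every subsequence on which the relaxed controls converge weakly-\*.

## References

[1] R. L. Adler, B. Kitchens, M. Martens, C. Pugh, M. Shub, and C. Tresser, *Convex dynamics and applications*, arXiv:math/0402115, 2004.

[2] F. Bestehorn, C. Hansknecht, C. Kirches, and P. Manns, *Non-uniform grid refinement for the combinatorial integral approximation*, arXiv:2305.12846, 2023.

[3] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, 2011.

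[4] D. Coppersmith, T. J. Nowicki, G. A. Paleologo, C. Tresser, and C. W. Wu, *The optimality of the on-line greedy algorithm in carpool and chairman assignment problems*, IBM Research Report RC23721, 2005.

[5] C. Kirches, F. Lenders, and P. Manns, *Approximation properties and tight bounds for constrained mixed-integer optimal control*, SIAM Journal on Control and Optimization, 58 (2020).

[6] C. Kirches, P. Manns, and S. Ulbrich, *Compactness and convergence rates in the combinatorial integral approximation decomposition*, Mathematical Programming, 188 (2021), pp. 569–598.

[7] P. Manns and C. Kirches, *Improved regularity assumptions for partial outer convexification of mixed-integer PDE-constrained optimization problems*, ESAIM: Control, Optimisation and Calculus of Variations, 26 (2020), article 32.

[8] P. Manns and C. Kirches, *Multi-dimensional sum-up rounding for elliptic control systems*, Preprint SPP1962-080r, DFG Priority Programme 1962, 2020.

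[9] S. Sager, *Numerical methods for mixed-integer optimal control problems*, Der andere Verlag, 2005.

[10] S. Sager, H. G. Bock, and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Mathematical Programming, 133 (2012), pp. 1–23.

[11] J. Yu and M. Anitescu, *Multidimensional sum-up rounding for integer programming in optimal experimental design*, Mathematical Programming, 185 (2021), pp. 37–76.
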